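# Only SRPT Survives: Stochastically Improving upon Ranked Scheduling Policies in the Light-Tailed M/G/1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nudge policy showed that First-Come First-Served (FCFS) can be beaten at all percentiles of response time at once. Shortest Remaining Processing Time (SRPT) cannot be beaten in this way, because it minimizes the mean. Which of the two is typical? And when a policy can be beaten everywhere, how good can the winner's tail be?

We answer both questions for *ranked* policies. This class contains all SOAP policies with FCFS tiebreaking whose rank functions attain their maxima on compact intervals. Our setting is the preemptive M/G/1 with known job sizes, where the size distribution is continuous, is class I light-tailed, and has a density bounded between positive constants near zero. We prove that at every stable load, SRPT is the only ranked policy that cannot be stochastically improved. Each of the others is strictly beaten at every point of the tail by a randomized policy that also has the optimal asymptotic tail constant. The proof is an existence argument, based on an exact criterion for when such an improvement exists. If the size density also has an exponential lower bound, we improve upon Processor Sharing and upon every nonpreemptive policy, including Nudge and nonpreemptive Boost. Finally, we prove that unimprovable policies other than SRPT exist.

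## 1 Introduction

### 1.1 The Case for Comparing Whole Distributions

Choosing a scheduling policy usually means choosing which part of the response time distribution to favor. A system with several latency targets has no single metric to optimize. Its designer can still ask that no other policy be better at all targets simultaneously.

Grosof, Yang, Scully, and Harchol-Balter [7] discovered that FCFS fails this test for light-tailed job sizes. Their Nudge policy lowers $\mathbf P\{T>t\}$ at every $t$, where $T$ is response time. They observed that SRPT passes the test, and they asked about the rest of the *stochastic improvement frontier*:

> *Which commonly used policies can be stochastically improved? Is any policy besides SRPT unimprovable?*

### 1.2 The Case for Demanding an Optimal Tail

Policies that favor short jobs, such as Preemptive Shortest Job First (PSJF) and Foreground-Background (FB), can have the worst possible tail decay rate under light-tailed sizes [3, 10]. The best possible tail belongs to $\gamma$-Boost [18], which stays close to FCFS. It is natural to regard the poor tail of a priority policy as the cost of its good low percentiles. We ask whether that cost is necessary:

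> *Can one policy beat a given priority policy at every $t$, while also matching the asymptotic tail of $\gamma$-Boost?*

### 1.3 Our Answer: Only SRPT Survives

We study *ranked* policies (Definition 3.3), in which priority comes from a job's own attributes and attained service. Examples include FCFS, FB, PSJF, Shortest Job First, class-based priority, and SRPT run on noisy size estimates. Job sizes are known, continuous, and class I, with a density bounded between positive constants near zero.

In this setting, the answer to the second question is yes for every ranked policy except SRPT.

The proof has two parts. First, we show that under two nondegeneracy conditions, the only obstacle to such an improvement is that the policy already minimizes $\mathbf E[c(T)]$ for some nonconstant nondecreasing cost $c$, in the sense of Definition 4.2. The poor tail is never itself an obstacle, because one can hand control to $\gamma$-Boost late in a long busy period at a vanishing cost.

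Second, we show that for a ranked policy, $c$ must be affine. A ranked policy orders two waiting jobs without looking at how long they have waited. When the jobs are tiny and nearly equal in size, this can be optimal only if the marginal cost of delay is the same at all waiting times. Affine cost means mean response time, which singles out SRPT.

### 1.4 Contributions and Roadmap

All results are under Assumption A (Section 3.3) and are stated in Section 4.

- In Section 5, we characterize when a policy with room for improvement at both ends of its distribution is beaten everywhere by a tail-optimal policy.
- In Section 6, we prove that this happens for every ranked policy except SRPT.
- In Section 7, assuming an exponential lower bound on the size density, we improve upon Processor Sharing (PS), Preemptive Last-Come First-Served (PLCFS), and all nonpreemptive policies.
- In Section 8, we prove that the frontier contains policies other than SRPT.

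## 2 Prior Work

### 2.1 Stochastic Improvement: One Policy at a Time

Friedman and Henderson [6] improve upon PS, and Nuyens, Wierman, and Zwart [10] improve upon FB. Both exploit the inefficiency of sharing the server. Nudge [7] improves upon FCFS, which never shares the server, using sharp estimates of the FCFS waiting time density. Van Houdt [15] analyzes Nudge-$K$ and gives numerical examples in which it improves upon Nudge.

Each of these arguments is tailored to the policy being improved. Ours treats a whole class and needs no formula for the response time distribution.

### 2.2 Asymptotic Tails: The Optimal Constant Is Known

Boxma and Zwart [3] asked whether FCFS has the best tail constant, and Nudge showed that it does not. Yu and Scully [18] found the best constant and attained it with $\gamma$-Boost. Related results cover partial size information [4, 5, 8]. Scully and van Kreveld [14] showed that among size-blind SOAP policies, only FCFS has the optimal decay rate. Our Lemma 6.2 is a version of that observation for ranked policies.

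These results concern the limit $t\to\infty$. They do not say whether an optimal tail is compatible with beating a given policy at every finite $t$.

### 2.3 Techniques: What We Borrow

Running a policy in simulation and reassigning its service is in the spirit of [6]. The notion of worst future rank comes from the SOAP analysis [13]. Our separation argument follows the pattern of complete class theorems in statistics [17]. The additional difficulty here is that the separating functional may concentrate at $t=0$ or $t=\infty$.

The link between priority rules and the shape of the delay cost appears in deterministic scheduling [11] and in the generalized $c\mu$ rule [16]. Section 8 uses a standard compactness method [2].

## 3 Model

### 3.1 Notation and Policies

Jobs arrive as a Poisson process of rate $\lambda$. Each has an i.i.d. *type*, revealed on arrival, consisting of its size $S$ and possibly finitely many other real marks, such as a class or a size estimate. Let $F$ be the distribution function of $S$, and let $\rho=\lambda\mathbf E[S]\in(0,1)$. Preemption is free.

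A *policy* never idles while work is present, starts afresh in each busy period, and may randomize. It is online: given the arrivals up to time $u$, the service provided up to $u$ is independent of later arrivals. We write $T^\pi$ for stationary response time under $\pi$. By renewal-reward,

$$G_\pi(t):=\mathbf P\{T^\pi>t\}=(1-\rho)\,\mathbf E[\text{number of jobs in a busy period with response time}>t].\tag{1}$$

We build new policies in two ways.

- *Mixing.* Choose one of countably many policies at random at the start of each busy period. By (1), this averages their tails.
- *Pooling.* Run a copy of $\pi$ on the same arrivals. From some time on, redistribute among a set of present jobs the service that the copy gives to that set. All other jobs are unaffected.

The letters $k$ and $K$ denote positive constants that may change from line to line. We write $\vee$ for maximum and $\wedge$ for minimum.

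### 3.2 Stochastic Improvement

**Definition 3.1.** A policy $\sigma$ *stochastically improves upon* $\pi$ if, for every $t>0$,
$$\mathbf P\{T^\sigma>t\}<\mathbf P\{T^\pi>t\}\quad\text{and}\quad\mathbf P\{T^\sigma\ge t\}<\mathbf P\{T^\pi\ge t\}.$$
A policy $\pi$ is *unimprovable* if $G_\sigma\le G_\pi$ everywhere implies $G_\sigma=G_\pi$.

For continuous response times, the first notion is that of [7].

### 3.3 Light-Tailed Job Sizes

We assume the following throughout.

**Assumption A.** The distribution of $S$ is continuous. On some interval $(0,x_0)$ it has a density bounded above and below by positive constants. It is *class I*: $\bar\theta=\sup\{\theta:\mathbf E[e^{\theta S}]<\infty\}$ is positive, and $\mathbf E[e^{\theta S}]\to\infty$ as $\theta\uparrow\bar\theta$.

Exponential, hyperexponential, and Uniform$(0,b)$ sizes all qualify.

Let $\gamma\in(0,\bar\theta)$ solve $\lambda\mathbf E[e^{\gamma S}-1]=\gamma$. The stationary workload $W$ satisfies $\mathbf P\{W>t\}\le e^{-\gamma t}$ [9] and $\mathbf P\{W>t\}\ge ke^{-\gamma t}$. The busy period has a finite exponential moment. See [1] for the last two facts.

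Preemptive $\gamma$-*Boost* serves the job that minimizes its arrival time minus $b(s)$, where $s$ is its size and
$$b(s)=\frac1\gamma\log\frac1{1-e^{-\gamma s}}.$$
The *tail constant* of $\pi$ is $\lim_{t\to\infty}e^{\gamma t}G_\pi(t)$, when the limit exists. We use two published results.

- Preemptive $\gamma$-Boost has a tail constant $C^*\in(0,\infty)$, and no policy has a smaller one [18, Theorems 3.1 and 5.1].
- Some Nudge policy has a smaller tail constant than FCFS [7, Corollary 4.4]. Hence $C_{\rm FCFS}>C^*$.

We call a policy *tail-optimal* if its tail constant exists and equals $C^*$.

The next lemma, proven in Appendix A, bounds the delay caused by small jobs.

**Lemma 3.2.** *Let $B_x(y)$ be the length of a busy period started by work $y$ and fed only by arrivals of size at most $x$. Fix $\theta>0$ and let $\epsilon(x)=\lambda\mathbf E[e^{(\theta+1)S}-1;S\le x]$, which is $O(x^2)$ as $x\to0$. If $\epsilon(x)\le1$, then*
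$$\mathbf E\big[e^{\theta(B_x(y)-y)}\big]\le e^{\epsilon(x)y}.$$

### 3.4 Ranked Policies

An *index function* assigns to each type $z$ and attained service $a$ an index $w(z,a)\in[-\infty,\infty]^d$, ordered lexicographically. It is measurable and nonincreasing in $a$. We write $\kappa=w(z,0)$ for a job's *initial index*. Among jobs present, $i$ *outranks* $j$ if $i$ has the smaller current index, or if their indices are equal and $i$ arrived first.

**Definition 3.3.** A policy $\pi$ is *ranked* if there is an index function with the following property. Whenever $i$ outranks $j$, job $j$ does not complete before $i$, and the index of $j$ stays fixed up to and including the time at which $i$ completes.

The *strict version* of $\pi$, written $\pi^\circ$, always serves the job that outranks all others.

A SOAP policy [13] always serves a job of least rank, where rank is a lexicographically ordered function of type and attained service. Ranks need not be monotone, and ties between rising ranks lead to sharing. The following lemma is proven in Appendix A.

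**Lemma 3.4.** *Consider a SOAP policy with FCFS tiebreaking. If every job's rank attains a maximum on each compact interval of attained service before completion, then the policy is ranked.*

The condition holds, for example, for every upper semicontinuous real-valued rank function.

## 4 Main Results

### 4.1 When Can a Policy Be Beaten Everywhere by a Tail-Optimal One?

Our criterion applies to policies that leave some room at each end of the distribution.

**Definition 4.1.** A policy $\pi$ has a *tail gap* if $\liminf_{t\to\infty}e^{\gamma t}G_\pi(t)>C^*$. It has a *head gap* if there are a policy $\sigma$ and constants $k,p>0$ such that $G_\sigma(t)\le G_\pi(t)-kt^p$ for all sufficiently small $t$.

The policy that witnesses a head gap may be arbitrarily bad at larger $t$.

**Definition 4.2.** A nonconstant nondecreasing function $c:(0,\infty)\to\mathbb R$ *supports* $\pi$ if $\mathbf E[c(T^\pi\vee1)]<\infty$ and
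$$\mathbf E[c(T^\sigma\vee\varepsilon)]\ge\mathbf E[c(T^\pi\vee\varepsilon)]$$
for every $\varepsilon>0$ and every policy $\sigma$ with $G_\sigma\le G_\pi$ on $(0,\varepsilon)$.

Thus $\pi$ minimizes expected cost among policies that do no harm near zero.

**Theorem 4.1 (Improvement Criterion).** *Under Assumption A, let $\pi$ be any policy with a tail gap and a head gap. Then exactly one of the following holds.*

1. *Some tail-optimal policy stochastically improves upon $\pi$.*
2. *Some cost function supports $\pi$.*

*In the second case, no policy at all stochastically improves upon $\pi$.*

In particular, if such a policy can be improved at all, then requiring the improvement to be tail-optimal is no further restriction.

### 4.2 SRPT Is the Only Unimprovable Ranked Policy

Our main result decides the criterion for all ranked policies.

**Theorem 4.2 (Only SRPT Survives).** *Under Assumption A, at any load $\rho\in(0,1)$, let $\pi$ be a ranked policy that does not almost surely coincide with SRPT. Then there is a policy $\sigma$ that stochastically improves upon $\pi$ and satisfies*
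$$\mathbf P\{T^\sigma>t\}\sim C^*e^{-\gamma t}.$$

SRPT itself is unimprovable, because it minimizes the mean [12].

The improvement in the far tail is typically exponential. Whenever the initial index is not almost surely constant, Lemma 6.2 shows that $G_\sigma(t)/G_\pi(t)\to0$ exponentially fast.

### 4.3 Policies That Are Not Ranked

**Theorem 4.3 (Other Common Policies).** *In addition to Assumption A, suppose $S$ has a density satisfying $f(s)\ge ke^{-Ks}$ for all $s>0$.*

1. *PS and PLCFS are each stochastically improved upon by a tail-optimal policy.*
2. *Every nonpreemptive policy $\pi$ is stochastically improved upon by a preemptive policy. If $\pi$ has a tail gap, the improving policy can be taken to be tail-optimal.*

The second part covers Nudge and its variants, Last-Come First-Served, random order of service, and nonpreemptive $\gamma$-Boost.

### 4.4 The Frontier Contains More Than SRPT

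**Theorem 4.4 (Existence of Unimprovable Policies).** *Under Assumption A, for every policy $\pi$ there is an unimprovable policy $\pi^*$ with $G_{\pi^*}\le G_\pi$. In particular, some unimprovable policy stochastically improves upon FCFS and satisfies $\limsup_{t\to\infty}e^{\gamma t}G_{\pi^*}(t)\le C^*$. This policy is not SRPT.*

## 5 Proof of Theorem 4.1: Improvement Criterion

Lemma 5.1 converts any policy into a tail-optimal one at a small cost. We then separate $\pi$ from the convex set of tail-optimal policies. The two gaps prevent the separating functional from concentrating at the endpoints, so it defines a cost function.

### 5.1 Handing Off to Boost

Fix a policy $\sigma$ and $L\ge1$. A job of size $s$ that arrives $u$ time units into its busy period is *protected* if $u\le L$ or $s\le u^{-2}$. The policy $\sigma_L$ runs a copy of $\sigma$ and schedules as follows.

- Each unfinished protected job receives the service rate it receives in the copy.
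- Remaining capacity goes to the oldest unfinished protected job.
- If no protected job is present, jobs are served by preemptive $\gamma$-Boost.

**Lemma 5.1.** *The policy $\sigma_L$ is tail-optimal. Moreover, $G_{\sigma_L}\le G_\sigma+R_L$ for a function $R_L\ge0$ such that $\sup_tR_L(t)\to0$ as $L\to\infty$ and, for every $q>0$,*
$$R_L(t)\le K_q\,(t^q\wedge e^{-\gamma t}),$$
*where $K_q$ does not depend on $L$.*

*Proof.* Tag a job of size $S$ arriving at time $0$ in steady state. It finds work $W$, in a busy period that has lasted for time $U$. Protected jobs finish no later than under $\sigma$, and a job with $S>t$ has response time above $t$ under any policy. We may therefore take
$$R_L(t)=\mathbf P\{\text{the tagged job is unprotected and }S\le t<T^{\sigma_L}\}.$$

*Bounding $R_L$.* This event implies $U>L$ and $U>t^{-1/2}$. Since $U$ has an exponential moment, we obtain the uniform convergence and the $t^q$ bound.

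Let $Y$ be the total size of the later arrivals whose arrival time $v>0$ and size $s$ satisfy $v<b(s)$ or $s\le1\wedge v^{-2}$. Then $(W,U)$, $S$, and $Y$ are independent. For $0<\theta<\bar\theta$,
$$\log\mathbf E[e^{\theta Y}]\le\lambda\mathbf E\Big[(e^{\theta S}-1)\big(b(S)+S^{-1/2}\mathbf 1_{S\le1}\big)\Big]<\infty.$$
If $U>L$, then $Y$ includes every later arrival that can delay the tagged job, under either $\sigma_L$ or Boost. So on $\{U>L\}$, both response times are at most $W+S+Y$. For any event $E$ determined by $S$ and the later arrivals,
$$\mathbf P\{W+S+Y>t,\ E\}\le e^{-\gamma t}\,\mathbf E[e^{\gamma(S+Y)};E].\tag{2}$$
Taking $E$ to be the sure event gives the exponential bound on $R_L$.

*The tail constant.* Fix $N>0$ and $M>N+L$. Define three events:

- $E_1$: $U\le M$.
- $E_2$: $b(S)>N$, or $S\le M^{-2}$, or some job arrives at a time $v>0$ with size at most $(M+v)^{-2}$.
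- $E_3$: some job of size at most $(M-N)^{-2}$ arrives during $[-N,0)$.

Suppose none of them occurs. Then the tagged job is unprotected, and all protected jobs of its busy period arrived before time $-N\le-b(S)$. Boost also ranks these jobs ahead of the tagged job. Thus the same set of jobs has preemptive priority over the tagged job under both policies, and its two response times are equal.

On $E_1$, both response times are at most $S$ plus the total size of the other jobs that arrive in $[-M,L]$ or are counted in $Y$. This sum has an exponential moment of some order above $\gamma$. Hence $E_1$ contributes $o(e^{-\gamma t})$ to each tail.

Off $E_1$, we use (2) for $E_2$. For $E_3$, inserting one job of size at most $1$ raises $W$ by at most $1$. The Mecke formula for Poisson processes therefore gives
$$\mathbf P\{W+S+Y>t,\ E_3\}\le\lambda N\,F((M-N)^{-2})\,\mathbf P\{W+1+S+Y>t\}.$$
Altogether,
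$$\limsup_{t\to\infty}e^{\gamma t}\,|G_{\sigma_L}(t)-G_{\rm Boost}(t)|\le\mathbf E[e^{\gamma(S+Y)};E_2]+KN\,F((M-N)^{-2}).$$
Since $F(x)=O(x)$, we have $\mathbf P\{E_2\}\le\mathbf P\{b(S)>N\}+O(1/M)$. Letting $M\to\infty$ and then $N\to\infty$ makes the right side vanish. ∎

### 5.2 Main Proof

*A supporting cost rules out improvement.* Suppose $c$ supports $\pi$, and choose $\varepsilon$ so that $c$ is nonconstant on $[\varepsilon,\infty)$. We have
$$\mathbf E[c(T\vee\varepsilon)]=c(\varepsilon)+\int_{c(\varepsilon)}^{\sup c}\mathbf P\{c(T\vee\varepsilon)>y\}\,dy.$$
Each event in the integral has the form $\{T>t\}$ or $\{T\ge t\}$. A stochastic improvement would therefore strictly lower the expected cost, contradicting Definition 4.2.

It remains to construct a supporting cost when the first alternative fails.

*Separation.* Let $p$ be the exponent in the head gap, and set
$$\omega(t)=(1\wedge t)^p\,G_\pi(t),\qquad h_\sigma=\frac{G_\sigma-G_\pi}{\omega}.$$
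The tail gap has two consequences. First, $G_\pi(t)\ge ke^{-\gamma t}$ for all $t>0$. Second, there is $\delta>0$ such that every tail-optimal $\sigma$ has $h_\sigma(t)\le-\delta$ for all sufficiently large $t$.

Work in the space of bounded functions on $(0,\infty)$ with the supremum norm. Let $\mathcal U$ be the set of $g$ such that $g\ge h_\sigma$ for some tail-optimal $\sigma$. This set is convex by mixing and nonempty by Lemma 5.1.

If some $g\in\mathcal U$ has $\sup g<0$, then $G_\sigma\le G_\pi-k\omega$. Since $\omega$ is locally bounded away from zero, the first alternative holds.

Otherwise $\mathcal U$ is disjoint from the open convex cone $\{g:\sup g<0\}$. The Hahn–Banach theorem then gives a positive linear functional $\Lambda$ with $\Lambda(1)=1$ and $\Lambda\ge0$ on $\mathcal U$.

*The cost function.* Define a nondecreasing function $c$ by $c(1)=0$ and
$$c(b)-c(a)=\Lambda(\mathbf 1_{[a,b)}/\omega),\qquad0<a<b.$$
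For any positive random variable $T$ with tail $G$,
$$\Lambda(\mathbf 1_{[a,b)}G/\omega)=\mathbf E[c((T\vee a)\wedge b)]-c(a).\tag{3}$$
For constant $T$ this is the definition, so it holds for empirical distributions by linearity. The general case follows by applying the Glivenko–Cantelli theorem on the left and the strong law of large numbers on the right. Taking $T=T^\pi$, $a=1$, and $b\to\infty$ gives $\mathbf E[c(T^\pi\vee1)]\le1$.

*Comparison with other policies.* Fix $a>0$ and a policy $\sigma$ with $H:=\sup_{t<a}h_\sigma(t)<\infty$. Let $r_L=R_L/\omega$. By Lemma 5.1, $r_L(t)\le K(t\wedge1)$ uniformly in $L$, and $r_L\to0$ uniformly on each interval $(0,b)$. For all sufficiently large $b'$,
$$h_{\sigma_L}\le H\mathbf 1_{(0,a)}+h_\sigma\mathbf 1_{[a,b')}+r_L\mathbf 1_{(0,b)}+K\mathbf 1_{[b,b')}-\delta\mathbf 1_{[b',\infty)}.$$
The right side belongs to $\mathcal U$. Apply $\Lambda$ and use (3). Then let $b'\to\infty$, $L\to\infty$, and $b\to\infty$, in that order. Writing $m=\lim_{b\to\infty}\Lambda(\mathbf 1_{[b,\infty)})$, we obtain
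$$\delta m\le H\,\Lambda(\mathbf 1_{(0,a)})+\mathbf E[c(T^\sigma\vee a)]-\mathbf E[c(T^\pi\vee a)].\tag{4}$$

If $G_\sigma\le G_\pi$ on $(0,a)$, then $H\le0$, and (4) gives the inequality in Definition 4.2. Taking $\sigma=\pi$ shows that $m=0$.

Finally, suppose $c$ were constant. Then $\Lambda(\mathbf 1_{[a,b)})=0$ for all $0<a<b$. Since $m=0$, this forces $\Lambda(\mathbf 1_{(0,a)})=1$ for all $a$, and (4) becomes $H\ge0$. But the policy witnessing the head gap has $H<0$ for small $a$. So $c$ is nonconstant, and it supports $\pi$. ∎

## 6 Proof of Theorem 4.2: Only SRPT Survives

Lemma 6.1 lets us work with the strict version $\pi^\circ$. Lemmas 6.2 and 6.3 provide the two gaps. Lemma 6.4 shows that only an affine cost can support $\pi^\circ$.

### 6.1 Intermediate Lemmas

**Lemma 6.1.** *Every ranked policy satisfies $G_{\pi^\circ}\le G_\pi$.*

The proof is in Appendix B.

**Lemma 6.2.** *The policy $\pi^\circ$ has a tail gap. If $\kappa$ is not almost surely constant, then $G_{\pi^\circ}(t)\ge ke^{-\gamma_0t}$ for some $\gamma_0<\gamma$.*

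*Proof.* If $\kappa$ is almost surely constant, then $\pi^\circ$ is FCFS, and $C_{\rm FCFS}>C^*$.

Otherwise, choose $r_0$ with $0<\mathbf P\{\kappa<r_0\}<1$. Let $A(x)$ be the work brought in time $x$ by jobs with $\kappa<r_0$, and let $\rho_0>0$ be their load. Choose $\gamma'\in(\gamma,\bar\theta)$ with $\gamma'<\gamma(1+\rho_0/2)$.

There are values $r\ge r_0$ with $\mathbf P\{\kappa\ge r\}>0$ and $\mathbf P\{\kappa>r\}$ arbitrarily small, as one sees by taking the largest of many samples of $\kappa$. Choose one for which $\lambda\mathbf E[e^{\gamma'S}-1;\kappa\le r]>\gamma'$. Let $W_r$ be the workload of a queue fed only by the jobs with $\kappa\le r$. Its decay rate is below $\gamma'$, so $\mathbf P\{W_r>x\}\ge ke^{-\gamma'x}$.

A tagged job with $\kappa\ge r$ finds at least $W_r$ work that outranks it. While it waits, every arrival with $\kappa<r_0$ overtakes it. Hence
$$T\ge x+A(x)\quad\text{on }\{W_r>x\}.\tag{5}$$
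For large $x$, we independently have $A(x)>\rho_0x/2$ with probability at least $1/2$. The claim follows with $\gamma_0=\gamma'/(1+\rho_0/2)$. ∎

**Lemma 6.3.** *The policy $\pi^\circ$ has a head gap.*

*Proof.* Let a busy period start at time $0$. For $x\le x_0/2$, let $E_x$ be the event that its first eleven jobs have sizes in $[x,2x]$, jobs $2,\dots,10$ arrive in $(0,x)$, and job $11$ arrives in $(5x,6x)$. Then $\mathbf P\{E_x\}=\Theta(x^{21})$.

On $E_x$, the policy $\sigma_x$ pools the service of these jobs when job $11$ arrives, and finishes job $11$ first. Otherwise it follows $\pi^\circ$. The only response times that can increase belong to those of jobs $1,\dots,10$ still present at time $5x$, and these already exceed $4x$.

Given $E_x$, with probability at least $e^{-3\lambda x}/11$, job $11$ has a largest initial index among the eleven and no further job arrives before time $8x$. Its response time is then above $5x$ under $\pi^\circ$ and at most $2x$ under $\sigma_x$. Therefore
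$$G_{\sigma_x}(t)-G_{\pi^\circ}(t)\le\begin{cases}0&\text{if }t\le4x,\\-kx^{21}&\text{if }2x\le t\le4x,\\Kx^{21}&\text{for all }t.\end{cases}$$

Mix these policies over $x_n=2^{-n}x_0$, $n\ge1$, with weights $p_n\propto\eta^n$. Choose $\eta\in(0,1)$ so that $K\eta/(1-\eta)\le k/2$. At $t\in[2x_n,4x_n]$, the larger scales do no harm, and the smaller scales cancel at most half of the gain from scale $n$. The net gain is at least $kp_nx_n^{21}/2$, which is of order $t^{21+\log_2(1/\eta)}$. ∎

**Lemma 6.4.** *If $c$ supports $\pi^\circ$, then $c$ is affine with positive slope.*

*Proof.* Markov's inequality and the tail gap give $c(t)=O(e^{\gamma t})$ as $t\to\infty$.

*Step 1: An interchange inequality.* Call a departure a *pair epoch* if it leaves exactly two jobs, neither of which has been served. Its *state* consists of their types and elapsed waiting times. We measure sets of states by the product of the type distributions and Lebesgue measure.

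Every set of states of positive measure is visited in a busy period with positive probability. Indeed, take almost any two types and any waiting times $\alpha>\beta>0$. Start the busy period with a burst of jobs whose initial indices are no larger than those of the two types. Make the burst leave more than $\alpha$ work behind. Let the two jobs arrive $\alpha$ and $\beta$ time units before this work is finished, with no other arrivals. Such histories give the desired state a positive density.

At a pair epoch, let job 1 be the one that $\pi^\circ$ serves first and job 2 the other. Let their sizes be $s_1,s_2$, their initial indices $\kappa_1,\kappa_2$, and their waiting times $\alpha,\beta$. Put $y=s_1+s_2$. Let $\tau(v)$ be the time $\pi^\circ$ takes to give the pair $v$ units of service. The law of the process $\tau$ depends on the two types, but not on $\alpha$ or $\beta$.

Pooling the pair and finishing job 2 first changes their expected total cost by $\operatorname{Loss}(\alpha)-\operatorname{Gain}(\beta)$, where
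$$\operatorname{Loss}(\alpha)=\mathbf E[c(\alpha+\tau(y))-c(\alpha+\tau(s_1))],$$
$$\operatorname{Gain}(\beta)=\mathbf E[c(\beta+\tau(y))-c(\beta+\tau(s_2))].$$

Take any set of states on which $\alpha,\beta>\varepsilon$, and make this swap at the first visit to the set in each busy period. The tail on $(0,\varepsilon)$ does not change. The expected gain is finite because $\mathbf E[c(T^{\pi^\circ}\vee\varepsilon)]<\infty$. It is at most the expected loss because $c$ supports $\pi^\circ$.

The set of states was arbitrary. So for almost every pair of types, $\operatorname{Gain}$ is finite almost everywhere, and
$$\operatorname{Loss}(\alpha)\ge\operatorname{Gain}(\beta)\quad\begin{cases}\text{for a.e. }\alpha>\beta>0&\text{if }\kappa_1\le\kappa_2,\\\text{for a.e. }\alpha,\beta>0&\text{if }\kappa_1<\kappa_2.\end{cases}\tag{6}$$

*Step 2: Small jobs are ordered by size.* Choose $x_1>0$ such that $c$ is nonconstant on $(x_1,\infty)$. Suppose a pair satisfying (6) has $\kappa_1\le\kappa_2$, $s_1>s_2$, and $s_2<x_1$.

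Then $\operatorname{Loss}(\alpha)\ge\operatorname{Gain}(\alpha)$ for almost every $\alpha$. If not, some rational number would lie strictly between the two functions on a set of positive measure, and pairs $\alpha>\beta$ from that set would violate (6).

On the other hand, considering the event that nothing arrives for time $y$ gives
$$\operatorname{Gain}(\alpha)-\operatorname{Loss}(\alpha)=\mathbf E[c(\alpha+\tau(s_1))-c(\alpha+\tau(s_2))]\ge e^{-\lambda y}\big(c(\alpha+s_1)-c(\alpha+s_2)\big).$$
So $c(\alpha+s_1)=c(\alpha+s_2)$ for almost every $\alpha>0$. This makes $c$ constant on $(s_2,\infty)$, a contradiction.

Thus almost every job of size below $x_1$ has a strictly smaller initial index than almost every larger job.

*Step 3: The marginal cost is constant.* Choose a sequence of type pairs, outside all the null sets above, with $s_1<s_2\to0$ and $s_1/s_2\to1$. By Step 2, $\kappa_1<\kappa_2$, and only arrivals of size at most $s_2$ can interrupt the pair. Let $D=\tau(y)-y$. Lemma 3.2 gives
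$$\mathbf E[e^{\gamma D}-1]=o(y).\tag{7}$$

Let $\varphi$ and $\psi$ be smooth probability densities with compact support in $(0,\infty)$. For $u\ge0$, put $c_\varphi(u)=\int c(\alpha+u)\varphi(\alpha)\,d\alpha$, and define $c_\psi$ likewise. The derivative $c_\varphi'$ is continuous, with $0\le c_\varphi'(u)\le Ke^{\gamma u}$ and $c_\varphi'(0)=\int\varphi\,dc$.

Using $\tau(s_1)\ge s_1$ and (7),
$$\int\operatorname{Loss}(\alpha)\varphi(\alpha)\,d\alpha\le c_\varphi(y)-c_\varphi(s_1)+K\,\mathbf E[e^{\gamma D}-1]=s_2\int\varphi\,dc+o(y).$$
Using the event that nothing arrives for time $y$,
$$\int\operatorname{Gain}(\beta)\psi(\beta)\,d\beta\ge e^{-\lambda y}\big(c_\psi(y)-c_\psi(s_2)\big)=s_1\int\psi\,dc+o(y).$$
By the second case of (6), the averaged loss is at least the averaged gain. Dividing by $s_2$ and taking the limit gives $\int\varphi\,dc\ge\int\psi\,dc$.

Since $\varphi$ and $\psi$ are arbitrary, $dc$ is a multiple of Lebesgue measure. The multiple is positive because $c$ is nonconstant. ∎

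### 6.2 Main Proof

Let $\pi$ be ranked. By Lemmas 6.1–6.3, it has a tail gap and a head gap. Suppose no tail-optimal policy stochastically improves upon it. We show that $\pi$ is SRPT.

By Theorem 4.1, some $c$ supports $\pi$. Since $G_{\pi^\circ}\le G_\pi$, the same $c$ supports $\pi^\circ$. By Lemma 6.4, we may take $c(t)=t$.

Let $\sigma_\varepsilon$ follow SRPT in each busy period until a job of size at most $\varepsilon$ arrives. From then on, it gives every such job at least the service it would receive under $\pi$, and assigns remaining capacity in FCFS order. Then $G_{\sigma_\varepsilon}\le G_\pi$ on $(0,\varepsilon)$, so
$$\mathbf E[T^\pi]\le\mathbf E[T^{\sigma_\varepsilon}]+\varepsilon.$$
In any fixed busy period, $\sigma_\varepsilon$ agrees with SRPT once $\varepsilon$ is small. The total response time in a busy period is at most its length times its number of jobs, which is integrable. Letting $\varepsilon\to0$ shows that $\mathbf E[T^\pi]\le\mathbf E[T^{\rm SRPT}]$. So $\pi$ minimizes the mean.

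We finish with the interchange argument of [12]. Suppose that, with positive probability, $\pi$ serves a job while one of strictly smaller remaining size is present. Then there are a fixed time $u$ in the busy period and job numbers $i,j$ such that, with positive probability, $j$ is strictly shorter than $i$ at time $u$, and $i$ receives further service before $j$ completes.

Whenever $j$ is strictly shorter than $i$ at time $u$, pool the two and finish $j$ first. The later of their two completions is unchanged. The earlier is never delayed, and it is strictly advanced with positive probability. This lowers the mean, a contradiction.

So $\pi$ always serves a job of least remaining size. Ties almost surely do not occur because $S$ is continuous, so $\pi$ is SRPT. ∎

## 7 Proof of Theorem 4.3: Other Common Policies

In each case we construct an improvement directly, and then use Theorem 4.1 to obtain a tail-optimal one.

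### 7.1 PS and PLCFS

Let the first job of a busy period have size $s_1$, and let the second arrive at time $a$ with size $s_2$. If $s_2>s_1$, pool the two and finish the first job first. Let $\tau(v)$ be the time after $a$ that the pair takes to receive $v$ service.

Under PS, this advances the first job and leaves the second unchanged. Under PLCFS, the old response times are $\tau(s_2)$ and $a+\tau(s_1-a+s_2)$. The new ones are
$$a+\tau(s_1-a)\le\tau(s_2)\qquad\text{and}\qquad\tau(s_1-a+s_2).$$
So in both cases the number of response times above any threshold never increases.

At threshold $t$, this number strictly decreases if $s_1\in(0.8t,0.9t)$, $a<0.1t$, $s_2>2t$, and no third job arrives before $t$. That event has positive probability for every $t$, and probability at least $kt^2$ for small $t$. This gives both a stochastic improvement and a head gap.

For the tail gap, response time under PLCFS is distributed as a busy period, whose decay rate is less than $\gamma$ [3]. Under PS, tag a job of size at least $2M$, where $M\ge1$. All jobs of size at most $M$ that it finds complete by the time it has received $M$ service. All jobs of size at most $1$ that arrive by then complete before it does. Hence (5) holds with these two classes of jobs, and the argument of Lemma 6.2 applies for large $M$.

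Theorem 4.1 now gives the first part.

### 7.2 Nonpreemptive Policies

Let $\pi$ be nonpreemptive. Fix a small $\delta\in(0,1)$, and put $\delta_s=\delta e^{-2\lambda s}$. Consider busy periods in which the first job $i$ has size $s\ge2$, and the second job $j$ arrives before time $1$ with size $x\le\delta_s$.

The density of this event in $s$ is at least $k_\delta e^{-\nu s}$, for some $\nu>0$ independent of $\delta$. When $j$ arrives, toss a coin so that the following modification is triggered with density exactly $k_\delta e^{-\nu s}$.

Serve $j$ immediately, and then serve $i$ until time $s$. Job $i$ now lacks $x$ service. Follow the copy of $\pi$ until it first starts a job $\ell$ of size at least $x$, at some time $s+D$. This happens no later than when it starts $j$. Give the first $x$ units of $\ell$'s service to $i$. If $\ell\ne j$, finish $\ell$ during the time in which the copy serves $j$.

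Only $i$, $j$, and $\ell$ are affected. If $\ell\ne j$, the new response time of $j$ is $x$, which is at most the old response time of $\ell$. The new response time of $\ell$ is at most the old response time of $j$, because $\ell$ arrived after $j$. Thus any net loss comes from $i$, whose response time rises from $s$ to $s+D+x$.

*The gain.* With conditional probability at least $e^{-\lambda s}$, no third job arrives before $s$. Then $\ell=j$, and the response time of $j$ falls from above $s-1$ to $x$. For $t<2$ this gives a positive gain, and there is no loss. For $t\ge2$, the expected gain per busy period is at least
$$\int_{t+2}^\infty k_\delta e^{-(\nu+\lambda)s}\,ds=k\,k_\delta\,e^{-(\nu+\lambda)t}.\tag{8}$$

*The loss.* During $[s,s+D]$, the copy serves only jobs smaller than $\delta_s$ that arrived after $j$. So $s+D$ is stochastically at most $B_{\delta_s}(s)$. Take $\theta=2(\nu+\lambda)+2$. For small $\delta$, Lemma 3.2 gives $\mathbf E[e^{\theta(D+x)}-1\mid s]\le K\delta_s$, since $s\delta_s$ is bounded.

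A probability is at most its square root, so Markov's inequality yields
$$\mathbf P\{D+x\ge u\mid s\}\le K\sqrt\delta\,e^{-\lambda s}(e^{\theta u}-1)^{-1/2}.$$
The expected loss at $t$ is therefore at most
$$K\sqrt\delta\,k_\delta\,e^{-(\nu+\lambda)t}\int_0^\infty e^{(\nu+\lambda)u}(e^{\theta u}-1)^{-1/2}\,du.$$
The integral is finite. For small $\delta$, the loss is less than half of (8) at every $t\ge2$. The same estimates apply to $\{T\ge t\}$, so we have a stochastic improvement.

*The head gap.* Under $\pi$, response time at most $t$ requires size at most $t$, together with a server that is idle or within $t$ of a completion. Hence $\mathbf P\{T^\pi\le t\}\le F(t)(1-\rho+\lambda t)$. Under PLCFS, this probability is at least $F(t)e^{-\lambda t}$. So $\pi$ has a head gap, and if it also has a tail gap, Theorem 4.1 applies. ∎

## 8 Proof of Theorem 4.4: Existence of Unimprovable Policies

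We show that the set of policies is compact, and then minimize the mean among the policies that are at least as good as $\pi$ everywhere.

Let $\xi$ be the finite list of arrival times $a_j$ and types in a busy period. Let $\chi=(\chi_j)_{j\ge1}$ record attained service as a function of time, with $\chi_j=0$ for unused job numbers. Each $\chi_j$ starts at zero and is nondecreasing and 1-Lipschitz. So $\chi$ lies in a compact metrizable space, under locally uniform convergence of each coordinate.

A policy is a joint law of $(\xi,\chi)$ that has the prescribed $\xi$-marginal, is online, and is supported on the closed set of feasible nonidling schedules. These laws form a tight family.

Let $\mathcal F_u$ be generated by the arrivals up to time $u$. Being online means that
$$\mathbf E\big[\phi(\chi|_{[0,u]})\,\big(\psi(\xi)-\mathbf E[\psi(\xi)\mid\mathcal F_u]\big)\big]=0$$
for all $u$, all bounded continuous $\phi$, and all bounded measurable $\psi$. The $\xi$-marginal is fixed, so the second factor can be approximated in $L^1$ by bounded continuous functions, uniformly over policies. The identity therefore survives weak limits, and the set of policies is compact.

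Job $j$, of size $s_j$, has response time above $t$ exactly when $\chi_j(a_j+t)<s_j$. This is an open condition. By (1), $G_\sigma(t)$ is lower semicontinuous in $\sigma$, and by Fatou's lemma so is $\mathbf E[T^\sigma]$.

Hence $\{\sigma:G_\sigma\le G_\pi\}$ is nonempty and compact, and it contains a policy $\pi^*$ of least mean. If $G_\sigma\le G_{\pi^*}$, then $\sigma$ lies in the same set, so the two tails have the same finite integral. By right-continuity they are equal. Thus $\pi^*$ is unimprovable.

For the last claim, start from the policy that Theorem 4.2 provides for FCFS. The resulting $\pi^*$ is not SRPT, which has a tail gap by Lemma 6.2. ∎

## 9 Conclusion

Under Assumption A, SRPT is the only ranked policy on the stochastic improvement frontier. Every other ranked policy is beaten at all percentiles by a policy with the optimal tail constant. The frontier does contain other policies, and none of them is ranked.

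These results establish what is achievable, but they do not supply a practical scheduler. The tail-optimal improvements come from a separation argument. They may randomize, they depend on $\lambda$ and $F$, and we prove no useful lower bound on their gain at moderate $t$.

One open problem is to find an explicit unimprovable policy other than SRPT. Another is to extend the classification to preemptive policies that use waiting times, such as preemptive $\gamma$-Boost. Heavy-tailed sizes, and sizes bounded away from zero, also remain open.

## References

1. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
2. J. R. Baxter and R. V. Chacon. Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* 40, 1977.
3. O. Boxma and B. Zwart. Tails in scheduling. *SIGMETRICS Perform. Eval. Rev.* 34(4), 2007.
4. N. Charlet and B. Van Houdt. Tail optimality and performance analysis of the Nudge\*(M) scheduling algorithm. arXiv:2403.06588.
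5. N. Charlet and B. Van Houdt. γ-CounterBoost: Optimizing response time tails using job type information only. arXiv:2606.02311.
6. E. J. Friedman and S. G. Henderson. Fairness and efficiency in web server protocols. *SIGMETRICS*, 2003.
7. I. Grosof, K. Yang, Z. Scully, and M. Harchol-Balter. Nudge: Stochastically improving upon FCFS. *Proc. ACM Meas. Anal. Comput. Syst.* 5(2), 2021.
8. A. Harlev, G. Yu, and Z. Scully. A Gittins policy for optimizing tail latency. *Proc. ACM Meas. Anal. Comput. Syst.*, 2025.
9. J. F. C. Kingman. A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60, 1964.
10. M. Nuyens, A. Wierman, and B. Zwart. Preventing large sojourn times using SMART scheduling. *Oper. Res.* 56(1), 2008.
11. M. H. Rothkopf and S. A. Smith. There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Oper. Res.* 32(2), 1984.
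12. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Oper. Res.* 16(3), 1968.
13. Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. *Proc. ACM Meas. Anal. Comput. Syst.* 2(1), 2018.
14. Z. Scully and L. van Kreveld. When does the Gittins policy have asymptotically optimal response time tail in the M/G/1? arXiv:2110.06326.
15. B. Van Houdt. On the stochastic and asymptotic improvement of First-Come First-Served and Nudge scheduling. arXiv:2206.10428.
16. J. A. Van Mieghem. Dynamic scheduling with convex delay costs: The generalized cμ rule. *Ann. Appl. Probab.* 5(3), 1995.
17. A. Wald. *Statistical Decision Functions*. Wiley, 1950.
18. G. Yu and Z. Scully. Strongly tail-optimal scheduling in the light-tailed M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* 8(2), 2024.

## A Proofs for the Model

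*Proof of Lemma 3.2.* Let $X(u)$ be $y-u$ plus the work brought by time $u$ by jobs of size at most $x$. Put $\eta=\theta+\epsilon(x)\le\theta+1$. Since $\lambda\mathbf E[e^{\eta S}-1;S\le x]\le\eta-\theta$, the process $e^{\eta X(u)+\theta u}$ is a nonnegative supermartingale. Stopping it when $X$ first reaches zero gives $\mathbf E[e^{\theta B_x(y)}]\le e^{\eta y}$. ∎

*Proof of Lemma 3.4.* Suppose ranks lie in $\mathbb R^n$. Define a job's index to be $(m,e)$. Here $m$ is the supremum of its current and future ranks in the complete lexicographic order on $[-\infty,\infty]^n$. The flag $e$ is $1$ if this supremum is attained and $0$ otherwise. This index is nonincreasing in attained service. Suppose $i$ outranks $j$.

If $j$ attains its supremum at some level of attained service, it cannot be served beyond that level while $i$ is present. At that level, either $i$ has strictly smaller rank, or $i$ has equal rank, cannot rise further, and arrived first. So $j$ keeps its index and does not complete.

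If $j$ does not attain its supremum $m$, then the condition on compact intervals implies that its index remains $(m,0)$ until it completes. All future ranks of $i$ are below $m$. Up to any time at which $i$ is still unfinished, they have a maximum $m'<m$. To complete by that time, $j$ would have to be served at a rank above $m'$ while $i$ is present, which is impossible. ∎

## B Proof of Lemma 6.1

We first compare the work that a tagged job finds ahead of it, and then compare its progress on a common sequence of later arrivals.

*Work found on arrival.* Fix an index value $r$. Let $V$ be the stationary total remaining size, under $\pi$, of the jobs whose current index is at most $r$. Define $V^\circ$ likewise for $\pi^\circ$.

The process $V$ decreases at rate at most $1$. It jumps by $S$ when a job with $\kappa\le r$ arrives. It also jumps when the index of another job first falls to $r$ or below. The size $J$ of that jump is determined by the job's type, and we set $J=0$ for jobs that make no such jump.

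For $x\ge0$, balancing the average increase and decrease of $(V-x)^+$ gives
$$\mathbf P\{V>x\}\ge\lambda\int_0^\infty\mathbf P\{V>x-v\}\,\mathbf P\{S>v,\ \kappa\le r\}\,dv+\lambda\mathbf E[(J-x)^+].$$
For $V^\circ$ this is an equality. Indeed, $V^\circ$ decreases at rate $1$ whenever it is positive, and its jumps of the second kind occur only from zero.

Let $\Delta=\sup_{x\in\mathbb R}(\mathbf P\{V^\circ>x\}-\mathbf P\{V>x\})\ge0$. Subtracting the two relations gives $\Delta\le\rho\Delta$. So $\Delta=0$, and $V^\circ$ is stochastically at most $V$.

*Progress after arrival.* Tag a job of type $z$ and size $s$ arriving at time $0$, and take $r=w(z,0)$. Couple the two systems so that $V^\circ\le V$ and the later arrivals agree. Let these arrivals have times $u_n$, sizes $s_n$, and initial indices $\kappa_n$. Let $a(u)$ and $a^\circ(u)$ be the tagged job's attained service in the two systems. Suppose, for a contradiction, that its response times satisfy $T<T^\circ$.

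Call $u\le T$ *clear* if, under $\pi$, every job that has outranked the tagged job has completed by time $u$. At a clear time,
$$a(u)\le u-V-\sum_{n:\,u_n<u}s_n\mathbf 1\{\kappa_n<w(z,a(u_n))\}.\tag{9}$$
Under $\pi^\circ$, the server works only on the tagged job and the jobs that outrank it. So for all $u\le T^\circ$,
$$a^\circ(u)\ge u-V^\circ-\sum_{n:\,u_n<u}s_n\mathbf 1\{\kappa_n<w(z,a^\circ(u_n))\}.\tag{10}$$

We show by induction that $w(z,a(u_n))\ge w(z,a^\circ(u_n))$ whenever $u_n<T$. Assume this for the earlier arrivals. Then (9) and (10) give $a(u)\le a^\circ(u)$ at every clear $u<u_n$.

Let $u_*$ be the supremum of these clear times, or $0$ if there are none. By continuity, $a(u_*)\le a^\circ(u_*)$. The order of two present jobs never reverses under a ranked policy, so the tagged job is outranked throughout $[u_*,u_n)$. Its index is therefore frozen, and
$$w(z,a(u_n))=w(z,a(u_*))\ge w(z,a^\circ(u_*))\ge w(z,a^\circ(u_n)).$$

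Finally, $T$ is itself clear. So (9) and (10) give $s=a(T)\le a^\circ(T)$, contradicting $T<T^\circ$. Hence $T^\circ\le T$ in this coupling, and $G_{\pi^\circ}\le G_\pi$. ∎
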